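# Greedy Bandits with Random Menus: From Linear Rewards to Arbitrary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy contextual bandit algorithms fit a reward model and always play the action it ranks first. Their finite-time guarantees typically require a linear or single-index reward and a diversity condition on the contexts. We determine which context distributions let greedy learn arbitrary reward classes, and at what rate. For every distribution of action menus, a single modulus gives the worst-case regret of both least-squares and Bayesian greedy, up to constants for classes of fixed size. This yields a necessary and sufficient condition for sublinear worst-case regret. When menus consist of $K$ independent draws from an arbitrary distribution and the class has $2^n$ functions, the worst-case regret of least-squares greedy is $\Theta(\sqrt{nT\log(eT/n)})$ for $K=2$ and $\Theta(\min\{T,Kn^{1/K}T^{1-1/K}\})$ for $K\ge3$, with universal constants. The same horizon exponent holds against Gaussian-smoothed adversaries. For classes with metric entropy $O(s^{-\alpha})$, greedy selection with a residual-balanced fit has regret $O(T^{1-1/(2+\alpha)})$ whenever $K<2+\alpha$. For Lipschitz rewards, this rate is optimal among all algorithms.

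## 1 Introduction

In a contextual bandit, a learner picks one action from a menu and sees only that action's reward. The simplest strategy is to regress past rewards on past actions and pick the best prediction. This greedy rule has no exploration parameter, describes the behavior of self-interested users, and is competitive in large benchmarks (Bietti et al., 2021). It can also fail, because an underestimated action may never be tried again.

Theory explains greedy's successes through randomness in the contexts. A sequence of papers has enlarged the list of distributions for which greedy learns a linear reward (Kannan et al., 2018; Bastani et al., 2021; Ichikawa et al., 2024), and Kim and Oh (2024) ask how such distributions can be characterized. These are sufficient conditions, and their proofs use the covariance of the selected features. They do not cover the flexible models used in practice, a limitation noted recently by Li et al. (2026). For which context distributions does greedy learn an arbitrary reward class, and how much regret does it incur?

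We answer this question for every menu distribution, in the worst case over reward classes. Our starting point is the analysis of single-index bandits by Liu, Kang and Lee (2026). They write down the law of the greedily selected candidate and control it uniformly over ranking directions, so that an estimation guarantee survives whatever ranking the learner used. We apply this principle to all rankings and all error functions. The resulting upper bound needs no density, symmetry, or linear structure, and a trapping argument shows that it is attained for every menu distribution. For $K$ independent candidates, the selected-law formula gives the exact exponent $1-1/K$. We also obtain the exact exponents of $\varepsilon$-greedy and of greedy under smoothed adversaries, and show that exploration is unnecessary for the minimax rate in sufficiently rich classes.

### 1.1 Related Work

**Greedy linear bandits.** Bastani et al. (2021) prove logarithmic regret under covariate diversity. Kannan et al. (2018) prove square-root regret for Gaussian-perturbed contexts, with structured and Bayesian refinements by Sivakumar et al. (2020) and Raghavan et al. (2023). Oh et al. (2021) use relaxed symmetry, Ichikawa et al. (2024) add further distribution families, and Kim and Oh (2024) obtain polylogarithmic regret under local anti-concentration. These rates can be faster than ours on their own models. Our bounds remove both the linear model and the regularity of the candidate distribution.

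**Single-index bandits.** Kang et al. (2026) and Liu, Kang and Lee (2026) combine greedy epochs with Stein estimation under the selected law. They allow an unknown monotone link, and their greedy epochs use the score of a regular candidate density.

**General reward classes.** Deliberate exploration gives regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ (Agarwal et al., 2012; Foster and Rakhlin, 2020), and the standard exponent for uniform exploration is $2/3$ (Langford and Zhang, 2007). Dann et al. (2022) and Wang et al. (2026) study myopic policies that still randomize. The closest work on pure greedy is by Slivkins et al. (2025), who characterize asymptotic success on a fixed finite structure by self-identifiability. Our characterization concerns the menu distribution, is uniform over classes, and gives sharp finite-time rates. The mechanism behind our lower bounds, that bad early luck can persist, is classical (Rothschild, 1974; Banihashem et al., 2023).

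**Estimation tools.** Our regression bounds adapt standard exponential-moment and Bayes-mixture arguments (Agarwal et al., 2012; Yang and Barron, 1999). Describing risk by a modulus follows Donoho and Liu (1991). The residual-balanced fit combines the test sets of Yatracos (1985) with multiscale residual constraints (Davies and Kovac, 2001).

## 2 Preliminaries

### 2.1 Problem Setting

Actions lie in a standard Borel space $\mathcal Z$ and may include contextual features. A menu is a finite nonempty tuple of actions. In round $t\le T$, the learner sees a menu $\mathcal X_t$ drawn from a law $P_t$, selects $X_t\in\mathcal X_t$, and observes $y_t=f_*(X_t)+\eta_t$. Its regret is

$$
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}f_*(x)-f_*(X_t).
$$

The history $\mathcal H_{t-1}$ contains everything determined before $\mathcal X_t$ is drawn. By default, $P_t=P$ is fixed and unknown. Where stated, an adversary chooses $P_t$ from a family $\mathcal P$ using the history. The letters $c,C$ denote positive universal constants.

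**Assumption 2.1 (Rewards).** The function $f_*$ belongs to a known class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$. Given the history, menu, and selected action, $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

### 2.2 Greedy Rules

A greedy rule computes a fit $\widehat f_t$ before seeing $\mathcal X_t$ and selects $X_t\in\arg\max_{x\in\mathcal X_t}\widehat f_t(x)$. Ties may be broken in any measurable way. We write $h_t=\widehat f_t-f_*$ and study two fits, each with a complexity parameter $D$.

**Greedy-LS.** The fit minimizes $\sum_{i<t}(y_i-f(X_i))^2$ over $\mathcal F$, and we assume a measurable minimizer exists. Put $D=1+\log N(1/T)$, where $N(s)$ is the size of a smallest $s$-net contained in $\mathcal F$, in the supremum norm.

**Greedy-Bayes.** Here $\mathcal F$ is countable and the noise is standard Gaussian. The fit is the posterior mean under a prior $w$. Put $D=1+\log(1/w(f_*))$.

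For either rule and an integer $n\ge1$, let $\mathfrak R_T(P,n)$ be the supremum of $\mathbb ER_T$ over classes with $|\mathcal F|\le2^n$ and over $f_*\in\mathcal F$. In this definition the noise is standard Gaussian and the prior is uniform, so $D\le2n$.

### 2.3 Selected Laws and the Menu Modulus

Suppose first that a menu consists of $K$ iid draws from $p$. If $\widehat f(X)$ has a continuous distribution function $F$ under $p$, the selected candidate has law

$$
K\,F(\widehat f(x))^{K-1}\,p(dx). \tag{1}
$$

Liu, Kang and Lee (2026) bound the score of (1) uniformly over linear rankings. We instead bound how small the second moment of a function $g$ can be under any selected law. For a family of menu laws, define

$$
Q_{\mathcal P}(g)=\inf_{P\in\mathcal P}\mathbb E_P\min_{x\in\mathcal X}g(x)^2 .
$$

We use the subscript $P$ when $\mathcal P=\{P\}$. Every selection rule satisfies

$$
\mathbb E[g(X_t)^2\mid\mathcal H_{t-1}]\ge Q_{P_t}(g)\ge Q_{\mathcal P}(g). \tag{2}
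$$

The first inequality is an equality for the ranking $-|g|$. For iid candidates, that ranking gives the quantile form of (1):

$$
Q_P(g)=\int_0^1Ku^{K-1}g^*(u)^2\,du, \tag{3}
$$

where $g^*$ is the decreasing rearrangement of $|g|$ under $p$. This identity holds even with atoms. Indeed, $|g(X)|$ has the law of $g^*(U)$ for uniform $U$, and the largest of $K$ uniforms has density $Ku^{K-1}$.

An error causes regret only when it varies within a menu. Write $\operatorname{osc}_{\mathcal X}g=\max_{\mathcal X}g-\min_{\mathcal X}g$, and define the *menu modulus*

$$
\omega_{\mathcal P}(\delta)=\sup\left\{\mathbb E_P\operatorname{osc}_{\mathcal X}g:\ P\in\mathcal P,\ 0\le g\le1,\ Q_{\mathcal P}(g)\le\delta^2\right\}.
$$

The modulus is nondecreasing. Rescaling $g$ shows that

$$
\omega_{\mathcal P}(\delta')\le\max\{1,\delta'/\delta\}\,\omega_{\mathcal P}(\delta)\qquad(\delta>0,\ \delta'\ge0). \tag{4}
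$$

## 3 Methods

### 3.1 Estimation under Selection

Greedy's data come from many earlier rankings, each of which depends on past noise. Because (2) holds for all of them, it gives one error criterion that is valid in every round.

**Theorem 3.1 (Estimation under any selection rule).** Suppose Assumption 2.1 holds and $P_t\in\mathcal P$ is chosen adaptively. However the actions are selected, the least-squares fit satisfies

$$
\mathbb E\,Q_{\mathcal P}(h_t)\le100D/t\qquad(t\le T),
$$

and the posterior mean satisfies $\sum_{t\le T}\mathbb E\,Q_{P_t}(h_t)\le4D$.

### 3.2 Regret Analysis

**Theorem 3.2 (Greedy regret).** Under the conditions of Theorem 3.1,

$$
\mathbb ER_T\le
\begin{cases}
84\,T\,\omega_{\mathcal P}\big(\sqrt{D/T}\big)&\text{for Greedy-LS},\\[2pt]
12\,T\,\sup_{P\in\mathcal P}\omega_P\big(\sqrt{D/T}\big)&\text{for Greedy-Bayes}.
\end{cases}
$$

**Proof idea.** Greedy's loss in a round is at most the oscillation of $h_t$ on the menu. The modulus bounds its mean in terms of $Q(h_t)$, and (4) lets us sum over rounds without losing a logarithm. Appendix B gives the proof.

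### 3.3 Lower Bounds

Inequality (2) assumes the least informative ranking, which might seem too pessimistic. We show that greedy can adopt exactly this ranking and keep it.

Let $P^{[n]}$ be the law obtained by drawing an independent uniform label in $\{1,\ldots,n\}$ and attaching it to every candidate in the menu. The labels can be read as $n$ user groups, and $P^{[1]}=P$.

**Theorem 3.3 (Sharp regret for every menu law).** For both greedy rules, every menu law $P$, and all integers $n,T\ge1$,

$$
c\,T\omega_P\big(\sqrt{1/T}\big)\le\mathfrak R_T(P,n)\le C\,T\omega_P\big(\sqrt{n/T}\big),
$$

$$
c\,T\omega_P\big(\sqrt{n/T}\big)\le\mathfrak R_T(P^{[n]},n)\le C\,T\omega_P\big(\sqrt{n/T}\big).
$$

By (4), the two sides of the first display differ by a factor of at most $C\sqrt n$.

**Proof idea.** Take $g$ nearly attaining the modulus and use the class $\{g,-g\}$. While the evidence favors $-g$, greedy selects the candidate with the smallest $g$. It then gains information at rate $Q_P(g)$, and loses $\operatorname{osc}_{\mathcal X}g$ per round if the truth is $g$. Appendix C shows that, with constant probability, the evidence stays inconclusive through round $T$.

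For a measurable set $A$, let $\operatorname{fill}(A)$ be the probability that all candidates lie in $A$. Let $\operatorname{cut}(A)$ be the probability that some but not all of them do.

**Corollary 3.4 (When greedy learns).** Fix $P$, $n\ge1$, and either rule. Then $\mathfrak R_T(P,n)=o(T)$ if and only if

$$
\operatorname{fill}(A_k)\to0\quad\Longrightarrow\quad\operatorname{cut}(A_k)\to0
$$

for every sequence of sets $A_k$. Otherwise $\inf_T\mathfrak R_T(P,n)/T>0$.

In words, any region that greedy often has the chance to avoid must sometimes be unavoidable. The condition fails for a fixed menu of two or more distinct arms, since a single arm has fill zero and cut one.

### 3.4 Independent and Smoothed Candidates

We call menus *conditionally iid* if a context is drawn first and $K\ge2$ candidates are then drawn independently from a context-dependent law. Examples are items sampled for a user and responses sampled for a prompt. For $\delta\in(0,1]$, put

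$$
\rho_2(\delta)=\delta\sqrt{\log(e/\delta)},\qquad
\rho_K(\delta)=\min\{1,K\delta^{2/K}\}\quad(K\ge3).
$$

**Theorem 3.5 (Independent candidates).** Every conditionally iid menu law satisfies $\omega_P\le3\rho_K$. Hence, for $D\le T$, both rules satisfy

$$
\mathbb ER_T\le C\,T\rho_K\big(\sqrt{D/T}\big).
$$

If the candidates are iid from any atomless law, then also $\omega_P\ge c\rho_K$. In that case, for Greedy-LS and $1\le n\le T$,

$$
\mathfrak R_T(P,n)\asymp
\begin{cases}
\sqrt{nT\log(eT/n)},&K=2,\\[2pt]
\min\{T,\;Kn^{1/K}T^{1-1/K}\},&K\ge3,
\end{cases}
$$

with universal constants.

Thus greedy is within a logarithmic factor of the square-root rate exactly when there are two candidates, and that factor is necessary. For Greedy-Bayes, Theorem 3.2 also lets an adversary change the candidate law every round.

The hard classes are linear in suitable features, and for $K\ge3$ the lower bound applies to ordinary and ridge least squares as well (Appendix D.2). Those features depend on $T$. For fixed features, every candidate law gives square-root regret.

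**Corollary 3.6 (Linear rewards).** Let $\mathcal Z$ be the unit ball of $\mathbb R^d$, let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|\le1\}$, and let the candidates be iid from any law $p$. There is $\lambda(p,K)>0$ such that Greedy-LS satisfies

$$
\mathbb ER_T\le C\sqrt{dT\log(3T)/\lambda(p,K)}.
$$

The modulus also describes $\varepsilon$-greedy. This rule picks a uniformly random candidate with a fixed probability $\gamma$ and otherwise follows Greedy-LS, fitted on all observations.

**Corollary 3.7 (Uniform exploration).** Fix $K\ge3$ and iid candidates from an atomless law, and let $T\ge nK^{3K-4}$. With the best choice of $\gamma$, the worst-case regret over classes of size at most $2^n$ is

$$
\Theta_K\!\left(n^{\frac{K-1}{3K-4}}\,T^{\frac{2K-3}{3K-4}}\right).
$$

The horizon exponent is $3/5$ for three candidates and stays below the usual $2/3$ for every $K$.

Finally, consider the smoothed model of Kannan et al. (2018). An adaptive adversary chooses means $\mu_{t,1},\ldots,\mu_{t,K}$ in the unit ball of $\mathbb R^d$, where $K\ge2$. The candidates are independent draws from $\mathcal N(\mu_{t,a},\sigma^2I)$.

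**Theorem 3.8 (Smoothed adversaries).** For every reward class satisfying Assumption 2.1 and every $\lambda\in(0,1)$, both rules satisfy

$$
\mathbb ER_T\le\frac{CK}{\lambda}\,e^{2/(\lambda\sigma^2)}\,T\,(D/T)^{(1-\lambda)/K}.
$$

For fixed $K,\sigma,n$, the worst-case regret over adversaries and classes of size at most $2^n$ is $T^{1-1/K+o(1)}$. It is at least $cT$ whenever $T\le e^{1/(2\sigma^2)}$.

Smoothing therefore suffices for arbitrary classes, with no explicit dependence on $d$. The polynomial dependence on $1/\sigma$ known for linear rewards cannot extend to them.

### 3.5 Greedy for Nonparametric Classes

A mean squared error bound allows the whole error to sit on a rarely selected set. For rich classes, we prevent this by constraining the residuals at every scale.

Let $\mathcal S=\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$. For $s\in\mathcal S$, fix a smallest $(s/8)$-net $\mathcal N_s\subseteq\mathcal F$ and put

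$$
\mathcal B_s=\big\{\{f-f'>s/2\}:f,f'\in\mathcal N_s\big\},\qquad
L_s=\log\big(3T|\mathcal S||\mathcal N_s|^2\big).
$$

Write $N_t(B)=\sum_{i<t}\mathbf 1_B(X_i)$. A function $f$ is *balanced* in round $t$ if

$$
\Big|\sum_{i<t}(y_i-f(X_i))\mathbf 1_B(X_i)\Big|\le\frac{s}{16}N_t(B)+\frac{8L_s}{s}
\qquad\text{for all }s\in\mathcal S,\ B\in\mathcal B_s. \tag{5}
$$

**Greedy-Balanced** acts greedily on any balanced member of $\mathcal F$, or on any member if none is balanced. The choice need not be optimistic or random.

**Theorem 3.9 (Minimax rate without exploration).** Suppose Assumption 2.1 holds, the menus have a fixed conditionally iid law, and $\log N(s)\le As^{-\alpha}$ for $s\le1$, where $\alpha>0$. Greedy-Balanced satisfies

$$
\mathbb ER_T=
\begin{cases}
O\big(T^{1-1/(2+\alpha)}\big),&K<2+\alpha,\\[2pt]
O\big(T^{1-1/K}\log^2T\big),&K\ge2+\alpha,
\end{cases}
$$

with constants depending only on $A,\alpha,K$. For 1-Lipschitz rewards on $[0,1]^d$, where $\alpha=d$, every policy has regret at least $cT^{1-1/(2+d)}$ for some reward function and some iid candidate law.

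For Lipschitz rewards, a greedy rule is therefore minimax optimal when $K\le d+1$, and optimal up to logarithms when $K=d+2$.

## 4 Conclusion

We characterized the menu distributions under which greedy learns arbitrary reward classes. The least informative selected law determines its worst-case regret, for both least squares and posterior means. Independent and Gaussian-smoothed candidates give the exponent $1-1/K$. When the class is rich enough, a balanced fit makes this cost smaller than the cost of estimation.

**Limitations and future work.** The lower bounds for greedy choose the reward class, so a particular class can be easier, as Corollary 3.6 shows. For general dependent menus, the dependence on $n$ is matched only after adding labels. All results assume realizability and sub-Gaussian noise, and we give no efficient implementation of the balanced fit. A sharp characterization for each pair of class and menu law remains open.

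## Roadmap

Appendices A and B prove the estimation and regret bounds. Appendix C proves the trapping lemma and the characterization for general menus. Appendix D treats independent and smoothed candidates, and Appendix E treats nonparametric classes.

## A Estimation Proofs

**Least squares.** For $t=1$, the claim follows from $Q_{\mathcal P}(h_1)\le4$. Let $m=t-1\ge1$. For a fixed $f\in\mathcal F$, put $h=f-f_*$ and

$$
\ell_i(f)=(y_i-f(X_i))^2-\eta_i^2=h(X_i)^2-2h(X_i)\eta_i,\qquad \Lambda(f)=\sum_{i\le m}\ell_i(f).
$$

Integrating the noise and using $|h|\le2$ gives

$$
\mathbb E\big[e^{-\ell_i(f)/4}\mid\mathcal H_{i-1},\mathcal X_i,X_i\big]\le e^{-h(X_i)^2/8}\le1-h(X_i)^2/16.
$$

By (2), the expectation given only $\mathcal H_{i-1}$ is at most $e^{-Q_{\mathcal P}(h)/16}$. Iterating,

$$
\mathbb E\exp\big(mQ_{\mathcal P}(f-f_*)/16-\Lambda(f)/4\big)\le1.
$$

Sum this over a smallest $(1/T)$-net, and let $\widetilde f$ be the net point nearest to $\widehat f_t$. Jensen's inequality yields

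$$
m\,\mathbb EQ_{\mathcal P}(\widetilde f-f_*)\le16\log N(1/T)+4\,\mathbb E\Lambda(\widetilde f).
$$

Optimality gives $\Lambda(\widehat f_t)\le0$. Also $|\ell_i(\widetilde f)-\ell_i(\widehat f_t)|\le(4+2|\eta_i|)/T$ and $\mathbb E|\eta_i|\le1$, so $\mathbb E\Lambda(\widetilde f)\le6$. Finally, $Q_{\mathcal P}(h_t)\le2Q_{\mathcal P}(\widetilde f-f_*)+2/T^2$. Therefore

$$
\mathbb EQ_{\mathcal P}(h_t)\le\frac{32\log N(1/T)+50}{m}\le\frac{100D}{t}.
$$

**Posterior mean.** Let $\phi$ be the standard Gaussian density, and let $q_t$ be the posterior predictive density of $y_t$ at $X_t$. On every path,

$$
\prod_tq_t(y_t)=\sum_fw(f)\prod_t\phi(y_t-f(X_t))\ge w(f_*)\prod_t\phi(y_t-f_*(X_t)).
$$

Put $\mathrm{KL}_t=\mathrm{KL}(\mathcal N(f_*(X_t),1)\,\|\,q_t)$. Taking logarithms and expectations gives $\sum_t\mathbb E\,\mathrm{KL}_t\le D$.

The law $q_t$ has mean $\widehat f_t(X_t)$. It is the law of a variable in $[-1,1]$ plus an independent standard Gaussian. By Hoeffding's lemma, its centered log moment generating function is at most $\lambda^2$. The variational formula for relative entropy then gives $-\lambda h_t(X_t)\le\mathrm{KL}_t+\lambda^2$ for every $\lambda$. Hence $h_t(X_t)^2\le4\,\mathrm{KL}_t$, and (2) completes the proof of Theorem 3.1. ∎

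## B Regret Proofs

**Lemma B.1 (Transfer).** For a greedy rule with $|\widehat f_t|\le1$ and any family $\mathcal P'$ containing $P_t$,

$$
\mathbb E[r_t\mid\mathcal H_{t-1}]\le4\,\omega_{\mathcal P'}\Big(\sqrt{Q_{\mathcal P'}(h_t)}\Big).
$$

**Proof.** Let $x^\star$ be an optimal candidate. Since $\widehat f_t(X_t)\ge\widehat f_t(x^\star)$,

$$
r_t\le h_t(X_t)-h_t(x^\star)\le\operatorname{osc}_{\mathcal X_t}(h_t)_++\operatorname{osc}_{\mathcal X_t}(h_t)_-. \tag{6}
$$

Both functions $(h_t)_\pm/2$ are fixed before the menu is drawn and take values in $[0,1]$. Their values under $Q_{\mathcal P'}$ are at most $Q_{\mathcal P'}(h_t)$. Apply the definition of the modulus to each. ∎

**Proof of Theorem 3.2.** Put $\delta=\sqrt{D/T}$. For Greedy-LS, Lemma B.1, (4), and Theorem 3.1 give

$$
\mathbb ER_T\le4\,\omega_{\mathcal P}(\delta)\sum_{t\le T}\Big(1+10\sqrt{T/t}\Big)\le84\,T\omega_{\mathcal P}(\delta).
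$$

For Greedy-Bayes, use $\mathcal P'=\{P_t\}$. By Cauchy–Schwarz, $\sum_t\mathbb E\sqrt{Q_{P_t}(h_t)}\le2T\delta$. The same calculation gives $4(T+2T)\sup_P\omega_P(\delta)$. ∎

## C Lower-Bound Proofs

### C.1 Sign Classes

Fix a menu law, a function $g:\mathcal Z\to[0,1]$, and a partition $B_1,\ldots,B_n$ of $\mathcal Z$. The noise is standard Gaussian. Define

$$
g_j=g\mathbf 1_{B_j},\qquad f_b=\sum_jb_jg_j\quad(b\in\{-1,1\}^n),\qquad S_{t,j}=\sum_{i\le t}g_j(X_i)y_i.
$$

The squared loss of $f_b$ after $t$ rounds equals $-2\sum_jb_jS_{t,j}$ plus a term independent of $b$. Thus least squares takes $b_j=-1$ whenever $S_{t,j}<0$. The posterior mean under the uniform prior is $\sum_j\tanh(S_{t,j})g_j$.

Two sign vectors are *$j$-neighbors* if they differ only in coordinate $j$. The *overlap* of two laws is one minus their total variation distance.

**Lemma C.1 (Averaging).** Fix any policy. Suppose that, for every $j$, the laws of $\mathcal H_T$ under any two $j$-neighbors have overlap at least $c_*$. Let $\Delta_1,\ldots,\Delta_n$ be nonnegative functions of the menu with disjoint supports. Suppose that the regrets of any one candidate under two $j$-neighbors sum to at least $\Delta_j$. Then some $b$ satisfies

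$$
\mathbb E_bR_T\ge\frac{c_*}{2}\,T\sum_j\mathbb E\Delta_j.
$$

**Proof.** Restricting to $\mathcal H_{t-1}$ cannot decrease the overlap. Given that history, the menu and selection have the same conditional law under all sign vectors. For $j$-neighbors $b,b'$, it follows that

$$
\mathbb E_b[r_t\mathbf 1_{\{\Delta_j>0\}}]+\mathbb E_{b'}[r_t\mathbf 1_{\{\Delta_j>0\}}]\ge c_*\mathbb E\Delta_j.
$$

Average over $b$, then sum over $j$ and $t$, using the disjoint supports. ∎

**Lemma C.2 (Trapping).** Fix $j$, and suppose that a policy satisfies

$$
\mathbb E[g_j(X_t)^2\mid\mathcal H_{t-1}]\le\frac1{25T}\qquad\text{whenever }S_{t-1,j}<0. \tag{7}
$$

Then the laws of $\mathcal H_T$ under any two $j$-neighbors have overlap at least $c_0=e^{-8}/3$.

**Proof.** Write $S_t=S_{t,j}$, and let $\mathbb P_\pm$ be the laws with $b_j=\pm1$. Their likelihood ratio is $d\mathbb P_+/d\mathbb P_-=e^{2S_T}$, so their overlap is $\mathbb E_-\min\{1,e^{2S_T}\}$. It suffices to prove $\mathbb P_-(S_T\ge-4)\ge1/3$.

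Work under $\mathbb P_-$. Given the past and $X_t$, the increment $\xi_t=S_t-S_{t-1}$ has law $\mathcal N(-v_t,v_t)$, where $v_t=g_j(X_t)^2\le1$. Let $\tau$ be the first time that $S_t<-1$.

*The overshoot at $\tau$.* On $\{\tau\ge t\}$, put $a=S_{t-1}+1\ge0$. Suppose $v_t>0$, since otherwise no crossing occurs. Gaussian tail functions are log-concave, so conditionally

$$
\frac{\mathbb P(-\xi_t>a+2)}{\mathbb P(-\xi_t>a)}\le\frac{\mathbb P(-\xi_t>2)}{\mathbb P(-\xi_t>0)}\le2\,\mathbb P(\mathcal N(0,1)>1)<\frac13.
$$

Summing over $t$ gives $\mathbb P(\tau\le T,\ S_\tau\ge-3)\ge\frac23\mathbb P(\tau\le T)$.

*The path after $\tau$.* On $\{\tau\le T\}$, condition on $\mathcal H_\tau$ and put

$$
W_k=\sum_{t=\tau+1}^k\xi_t\mathbf 1_{\{S_{t-1}<0\}},\qquad\tau\le k\le T.
$$

Split $\xi_t=-v_t+g_j(X_t)\eta_t$. By (7), the total absolute drift of $W$ has mean at most $1/25$, and its martingale part has second moment at most $1/25$. Doob's inequality gives

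$$
\mathbb E\max_k|W_k|\le\frac1{25}+\frac25<\frac12.
$$

Thus $\max_k|W_k|<1$ with conditional probability at least $1/2$. On this event, induction shows that $S_k=S_\tau+W_k<0$ for all $k\ge\tau$. In particular, $S_T>S_\tau-1$.

Combining the two steps,

$$
\mathbb P(S_T\ge-4)\ge\mathbb P(\tau>T)+\tfrac13\mathbb P(\tau\le T)\ge\tfrac13.\qquad∎
$$

### C.2 Proof of Theorem 3.3

Put $\delta=\sqrt{n/T}$. The upper bound for $P$ follows from Theorem 3.2, $D\le2n$, and (4).

Next, let $g$ be feasible for $\omega_{P^{[n]}}(\delta)$, and put $\delta_j^2=Q_P(g(j,\cdot))$. The average of the $\delta_j^2$ is at most $\delta^2$. By (4), the mean oscillation of $g$ is at most

$$
\frac1n\sum_j\omega_P(\delta_j)\le\frac{\omega_P(\delta)}n\sum_j\Big(1+\frac{\delta_j}{\delta}\Big)\le2\,\omega_P(\delta).
$$

This gives the upper bound for $P^{[n]}$.

For the lower bound, choose $g_0:\mathcal Z\to[0,1]$ with $Q_P(g_0)\le\delta^2$ and $\mathbb E\operatorname{osc}_{\mathcal X}g_0\ge\omega_P(\delta)/2$. Use the sign class with $g(j,x)=g_0(x)/5$, where $B_j$ is the set of actions with label $j$.

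If $S_{t-1,j}<0$ and the menu has label $j$, both rules select a minimizer of $g$. The left side of (7) is then at most $\delta^2/(25n)=1/(25T)$, so Lemma C.2 applies.

On a menu with label $j$, the regrets of any candidate under two $j$-neighbors sum to $\operatorname{osc}_{\mathcal X}g$. Lemma C.1 gives regret at least $c_0T\omega_P(\delta)/20$. The case $n=1$ gives the lower bound for $P$, because $\mathfrak R_T(P,n)$ is nondecreasing in $n$. ∎

### C.3 Proof of Corollary 3.4

Put $\kappa(v)=\sup\{\operatorname{cut}(A):\operatorname{fill}(A)\le v\}$. For $0\le g\le1$,

$$
\mathbb E\operatorname{osc}_{\mathcal X}g=\int_0^1\operatorname{cut}(\{g>s\})\,ds,\qquad
\operatorname{fill}(\{g>s\})\le Q_P(g)/s^2.
$$

Together with the choice $g=\mathbf 1_A$, these relations give

$$
\kappa(\delta^2)\le\omega_P(\delta)\le\int_0^1\kappa(\delta^2/s^2)\,ds.
$$

The stated condition means $\kappa(0+)=0$. If it holds, dominated convergence gives $\omega_P(0+)=0$. Otherwise $\omega_P(\delta)\ge\kappa(0+)>0$ for all $\delta>0$. Theorem 3.3 finishes both cases. ∎

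## D Independent and Smoothed Candidates

### D.1 Upper Bound in Theorem 3.5

First take iid candidates, and let $0\le g\le1$ satisfy $Q_P(g)\le\delta^2$. The mean oscillation is at most $\min\{1,K\int_0^1g^*\}$.

For $K\ge3$, (3) and the monotonicity of $g^*$ imply $u^Kg^*(u)^2\le\delta^2$. Hence

$$
\int_0^1g^*\le\int_0^\infty\min\{1,\delta u^{-K/2}\}\,du=\frac K{K-2}\,\delta^{2/K}\le3\delta^{2/K}.
$$

For $K=2$, split the integral at $\delta$. Cauchy–Schwarz and (3) give

$$
\int_0^1g^*\le\delta+\delta\Big(\int_\delta^1\frac{du}{2u}\Big)^{1/2}\le\frac32\,\delta\sqrt{\log(e/\delta)}.
$$

Thus $\omega_P\le3\rho_K$. With $\rho_K(0)=0$, the map $v\mapsto\rho_K(\sqrt v)$ is concave and nondecreasing on $[0,1]$. Conditioning on the context and applying Jensen's inequality extends the bound to conditionally iid menus. Theorems 3.2 and 3.3 give the stated upper bounds.

### D.2 Lower Bound in Theorem 3.5

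An atomless law $p$ admits a uniform variable $u(x)\in[0,1]$ and an equiprobable partition $B_1,\ldots,B_n$ independent of $u$. We take $g$ to be a function of $u$ and put $\delta=\sqrt{n/T}$.

**Trapping.** Suppose $S_{t-1,j}<0$ and Greedy-LS selects $X_t\in B_j$. For every candidate $x$,

$$
-g(X_t)=\widehat f_t(X_t)\ge\widehat f_t(x)\ge-g(x).
$$

So $X_t$ minimizes $g$ on the menu. The menu meets $B_j$ with probability at most $K/n$, independently of its $g$-values. Therefore (7) holds whenever

$$
Q_P(g)\le\delta^2/(25K). \tag{8}
$$

**Regret.** Let $G$ be the gap between the largest and second largest values of $g$ on the menu. When $G>0$, let $x^\circ$ be the maximizer and suppose it lies in $B_j$. Selecting $x^\circ$ costs at least $G$ if $b_j=-1$. Selecting any other candidate costs at least $G$ if $b_j=1$. Under (8), Lemmas C.1 and C.2 with $\Delta_j=G\mathbf 1_{\{x^\circ\in B_j\}}$ give regret at least $c_0T\,\mathbb EG/2$.

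**The case $K\ge3$.** Take $g=\mathbf 1_{\{u\le\epsilon\}}$, with $\epsilon=\min\{1/K,(\delta^2/(25K))^{1/K}\}$. Then $Q_P(g)=\epsilon^K$ satisfies (8). Since $(25K)^{1/K}\le5$,

$$
\mathbb EG=K\epsilon(1-\epsilon)^{K-1}\ge K\epsilon/e\ge\rho_K(\delta)/(5e).
$$

For this $g$, a candidate with negative fitted reward is selected only if the whole menu lies in $\{u\le\epsilon\}$. The trapping step therefore holds for every linear fit in the features $(g_1,\ldots,g_n)$ whose $j$th coefficient is negative when $S_{t-1,j}<0$. This includes ordinary least squares, ridge regression, and the posterior mean.

**The case $K=2$.** Put $\epsilon=\delta/e^2$, $L=\log(1/\epsilon)\ge2$, and $s=1/(2\sqrt L)$. Take $g=s\min\{1,\epsilon/u\}$. By (3),

$$
Q_P(g)=s^2\epsilon^2(1+2L)\le\frac{5\delta^2}{8e^4}\le\frac{\delta^2}{50},
$$

so (8) holds. Moreover,

$$
\mathbb EG=\int_0^1(2-4u)g(u)\,du\ge2s\epsilon(L-1)\ge\frac{\epsilon\sqrt L}2\ge\frac{\rho_2(\delta)}{2e^2}.
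$$

Both choices of $g$ make sense for every $\delta\in(0,1]$. Since $\operatorname{osc}_{\mathcal X}g\ge G$, they also prove $\omega_P\ge c\rho_K$. ∎

### D.3 Proof of Corollary 3.6

Let $V$ be the linear span of the support of $p$. If $V=\{0\}$, the regret is zero. Otherwise, for each unit vector $v\in V$, all $K$ candidates have $\langle v,X\rangle\ne0$ with positive probability. The continuous function $v\mapsto Q_P(\langle v,\cdot\rangle)$ thus has a positive minimum $\lambda$ on the unit sphere of $V$.

On the support of $p$, write $h_t=\langle v_t,\cdot\rangle$ with $v_t\in V$. By (6), $r_t\le2\|v_t\|\le2\sqrt{Q_P(h_t)/\lambda}$. Theorem 3.1 gives $\mathbb ER_T\le40\sqrt{DT/\lambda}$, and $D\le1+d\log(3T)$. ∎

### D.4 Proof of Corollary 3.7

Put $\delta=\sqrt{n/T}$, $\epsilon=\delta^{2/(3K-4)}\le1/K$, and $\gamma_*=\epsilon^{K-1}$. The claimed rate is $T\gamma_*$.

**Upper bound.** Take $\gamma=\gamma_*$. The policy acts as Greedy-LS under the menu law $P'$ that offers a single draw from $p$ with probability $\gamma$ and a full menu otherwise. Its expected regret exceeds that under $P'$ by at most $2\gamma T$.

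Since $(1-\gamma)K\ge1$, (3) gives $Q_{P'}(g)\ge\int_0^1(\gamma+u^{K-1})g^*(u)^2\,du$. By Cauchy–Schwarz, and splitting the integral at $\epsilon$,

$$
\omega_{P'}(\delta)\le K\delta\Big(\int_0^1\frac{du}{\gamma+u^{K-1}}\Big)^{1/2}\le K\delta\sqrt{2\epsilon^{2-K}}=\sqrt2\,K\gamma_*.
$$

Theorem 3.3 gives regret at most $CKT\gamma_*$.

**Lower bound.** If $\gamma\ge\gamma_*$, take $f_*=\mathbf 1_{\{u\le1/2\}}$. Each exploration round costs at least $1/4$ in expectation.

If $\gamma<\gamma_*$, use the sign class of Appendix D.2 with $g=s\mathbf 1_{\{u\le\epsilon\}}$ and $s=\epsilon^{K-2}/\sqrt{50K}$. Counting both exploration and greedy rounds, the left side of (7) is at most

$$
\frac{s^2(\gamma\epsilon+K\epsilon^K)}n\le\frac{2Ks^2\epsilon^K}n=\frac1{25T}.
$$

Also $\mathbb EG\ge sK\epsilon/e\ge c\gamma_*$. Lemmas C.1 and C.2 complete the proof. ∎

### D.5 Proof of Theorem 3.8

Let $\nu,\nu'$ be Gaussians with covariance $\sigma^2I$ and means in the unit ball. Hölder's inequality and the Gaussian moment generating function give, for every set $A$,

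$$
\nu'(A)\le\nu(A)^{1-\lambda}\Big(\mathbb E_\nu\big[(d\nu'/d\nu)^{1/\lambda}\big]\Big)^\lambda\le e^{2/(\lambda\sigma^2)}\nu(A)^{1-\lambda}.
$$

Suppose $0\le g\le1$ and $Q_P(g)\le\delta^2$ for some smoothed law $P=\nu_1\otimes\cdots\otimes\nu_K$. Then $\prod_a\nu_a(g>s)\le\delta^2/s^2$. So for each $s$, some factor is at most $(\delta/s)^{2/K}$. For every smoothed law $P'$, a union bound gives

$$
\mathbb E_{P'}\max_{\mathcal X}g\le Ke^{2/(\lambda\sigma^2)}\int_0^1(\delta/s)^{2(1-\lambda)/K}ds\le\frac K\lambda\,e^{2/(\lambda\sigma^2)}\,\delta^{2(1-\lambda)/K}.
$$

The right side is continuous in $\delta$, so it also bounds $\omega_{\mathcal P}(\delta)$. Theorem 3.2 gives the upper bound, and $\lambda=(\log T)^{-1/2}$ gives $T^{1-1/K+o(1)}$.

When all means are zero, the candidates are iid and atomless. Theorems 3.3 and 3.5 then give the matching exponent for both rules.

For the last claim, fix a unit vector $v$. Give the first candidate mean $v$ and all others mean $-v$, and let $A=\{x:\langle v,x\rangle>0\}$. Then $\operatorname{fill}(A)\le e^{-1/(2\sigma^2)}\le1/T$ and $\operatorname{cut}(A)\ge1/4$. Hence $\omega_P(T^{-1/2})\ge1/4$, and Theorem 3.3 applies. ∎

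## E Nonparametric Classes

### E.1 Upper Bound in Theorem 3.9

**Concentration.** Fix $s\in\mathcal S$ and $B\in\mathcal B_s$. The processes

$$
\exp\Big(\pm\frac s8\sum_{i<t}\eta_i\mathbf 1_B(X_i)-\frac{s^2}{128}N_t(B)\Big),\qquad
\exp\Big(\frac{t-1}2\operatorname{fill}(B)-N_t(B)\Big)
$$

are nonnegative supermartingales. For the last one, use (2) with $g=\mathbf 1_B$ and $1-1/e\ge1/2$. By Ville's inequality, each ever exceeds $e^{L_s}$ with probability at most $e^{-L_s}$.

By a union bound, with probability at least $1-1/T$ the function $f_*$ is balanced in every round and

$$
(t-1)\operatorname{fill}(B)\le2N_t(B)+2L_s\qquad\text{for all }t\le T,\ s\in\mathcal S,\ B\in\mathcal B_s. \tag{9}
$$

Let $\mathcal G_t$ be the event that these properties hold in round $t$. It is determined by $\mathcal H_{t-1}$.

**Error at each scale.** Work on $\mathcal G_t$ with $t\ge2$. Choose $f,f'\in\mathcal N_s$ within $s/8$ of $\widehat f_t$ and $f_*$, respectively, and put $B=\{f-f'>s/2\}$. Then

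$$
\{h_t>s\}\subseteq B\subseteq\{h_t>s/4\}.
$$

Both $\widehat f_t$ and $f_*$ satisfy (5), so

$$
\frac s4N_t(B)\le\sum_{i<t}h_t(X_i)\mathbf 1_B(X_i)\le\frac s8N_t(B)+\frac{16L_s}s.
$$

Thus $N_t(B)\le128L_s/s^2$. Applying (9), and repeating the argument for $-h_t$,

$$
\operatorname{fill}(\{\pm h_t>s\})\le\frac{258L_s}{s^2(t-1)}.
$$

**Summation.** By a union bound and Jensen's inequality, a conditionally iid menu meets a set $E$ with probability at most $K\operatorname{fill}(E)^{1/K}$. Fix $s_0\in\mathcal S$. Bound each oscillation in (6) by the corresponding maximum, and integrate its tail over the intervals $[s,2s]$. On $\mathcal G_t$, this gives

$$
\mathbb E[r_t\mid\mathcal H_{t-1}]\le2s_0+2K\sum_{s\in\mathcal S,\ s\ge s_0}s\Big(\frac{258L_s}{s^2(t-1)}\Big)^{1/K}.
$$

The first round and the failure events cost at most $4$ in total. Since $L_s=O(s^{-\alpha}+\log T)$ and $K\ge2$,

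$$
\mathbb ER_T=O\Big(Ts_0+T^{1-1/K}\sum_{s\in\mathcal S,\ s\ge s_0}s^{1-(2+\alpha)/K}+T^{1-1/K}\log^2T\Big).
$$

Choose $s_0$ within a factor of two of $T^{-1/(2+\alpha)}$. If $K<2+\alpha$, the geometric sum is of the order of its term at $s_0$, and the whole bound is $O(Ts_0)$. If $K\ge2+\alpha$, the sum is $O(\log T)$ and $Ts_0=O(T^{1-1/K})$.

### E.2 Lower Bound for All Policies

We use an anchor construction, as in the fixed-menu lower bound of Liu, Kang and Lee (2026). Let $m=\lceil T^{1/(d+2)}\rceil$ and $n=m^d$. Choose distinct points $z_0,\ldots,z_n$ from the grid of spacing $1/m$ in $[0,1]^d$. Give $z_0$ probability $1-1/K$ and each other point probability $1/(Kn)$.

Set $f_b(z_0)=0$ and $f_b(z_j)=b_j/(2m)$. These values are 1-Lipschitz on the chosen points, so they extend to a 1-Lipschitz function from the cube to $[-1,1]$. Use standard Gaussian noise.

A menu contains $z_j$ with probability at most $1/n$. For any policy, the relative entropy between the histories of two $j$-neighbors is therefore at most $T/(2nm^2)\le1/2$. By Pinsker's inequality, their overlap is at least $1/2$.

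Let $\Delta_j=1/(2m)$ when the menu consists of $z_j$ and $K-1$ copies of $z_0$, and let $\Delta_j=0$ otherwise. This event has probability $(1-1/K)^{K-1}/n\ge1/(en)$. On it, the regrets of any candidate under two $j$-neighbors sum to $1/(2m)$. Lemma C.1 gives regret at least

$$
\frac T{8em}\ge\frac{T^{1-1/(d+2)}}{16e}.
$$

This completes the proof of Theorem 3.9. ∎
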